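# Optimal Deterministic Gradient-Free Optimization for Matrix Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many directional derivatives are needed to find an $\varepsilon$-stationary point of an $L$-smooth function of an $m\times n$ matrix, $m\le n$, whose gradients are within relative error $\delta$ of rank $r$. Let $\Delta$ bound the initial gap and let $T=L\Delta/\varepsilon$. Allen et al. (2026) showed that one fixed set of directions solves every such problem in $O(rnT)$ queries, provided $\delta^2\lesssim r/m$.

We strengthen this theorem in three ways. First, we replace its condition on $\delta$ by a sharp one. Above a baseline of order $rn$, slightly more than $\delta^2mn$ fixed directions suffice, while $\delta^2mn$ do not. Second, under a singular value gap, adaptive directions allow the cost $\delta^2mn$ to be paid once rather than at every step. Third, we determine the complexity over all deterministic algorithms, for all large $n$ and $T$. It is $\Theta((r+\delta^2m)nT)$ for every $r\ge2$ and $\delta<1$. For $r=1$ it changes from $\delta^2mn+nT$ to $mnT$ as $\delta$ crosses $1/\sqrt2$.

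## 1 Introduction

Our subject is the problem
$$\min_{X\in\mathbb R^{m\times n}} f(X),\tag{1}$$
where $f$ is smooth, need not be convex, and is accessed through directional derivatives $D_Zf(X)=\langle Z,\nabla f(X)\rangle$. This is the setting of gradient-free optimization (GFO). Reading a whole gradient costs $mn$ queries, so one looks for structure that makes a step cheaper.

Motivated by language model fine-tuning, Allen et al. (2026) assume that every gradient is close to rank $r$. They draw $O(r(m+n))$ Gaussian directions once and recover each gradient by iterative hard thresholding (IHT). Their main result (their Theorem 2) is that, with high probability,
$$\min_{0\le k<K}\|\nabla f(X_k)\|^2\le\frac{2L\Delta}{(1-\delta^2C_{\rm IHT})K}\qquad\text{if }\ \delta^2C_{\rm IHT}<1,\quad C_{\rm IHT}=8C\frac mr+5.\tag{2}$$
The event on which (2) holds does not depend on $f$. One good draw therefore gives a deterministic algorithm for the whole function class.

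This leaves open how far the condition in (2) can be relaxed. It also leaves open whether adaptively chosen directions do better, a possibility that Allen et al. raise. We answer both questions, and Table 1 summarizes the answers.

The main difficulty is the lower bound. Classical arguments show that a single gradient can be hidden from about $\delta^2mn$ queries. An optimizer, however, sees many related gradients and might reuse what it has learned. We show that such reuse is possible under a singular value gap. Without one, we construct a function that forces the full cost $\Omega(T)$ times, although its gradient is approximately low rank at every point.

### 1.1 Notation and Conventions

Throughout, $m\le n$. The inner product and the norm $\|\cdot\|$ are Frobenius. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and $\operatorname{Proj}_r(A)$ is a rank-$r$ truncated SVD of $A$. The letters $c,C$ denote positive universal constants. A point is *$\varepsilon$-stationary* if $\|\nabla f(X)\|^2\le\varepsilon$. We start at $X_0=0$, write $T=L\Delta/\varepsilon$, and assume $T\ge1$.

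**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

## 2 Related Work

**Gradient-free methods.** Random directions give $O(mnT)$ queries with no structural assumption (Nesterov & Spokoiny, 2017). The closest result to ours is (2). Warm-started subspace iteration, which we use in Section 5.2, is familiar from gradient compression (Vogels et al., 2019). Chen & Ma (2026) use power iteration within a randomized zeroth-order method.

**Matrix recovery.** Cohen et al. (2009) showed that uniform $\ell_2$ recovery from $d$ measurements in dimension $N$ loses a factor of order $\sqrt{N/d}$. Bourrier et al. (2014) extended this obstruction to general models. Our Lemma 1 is the trace argument of Cohen et al. The loss disappears when the signal is fixed before the measurements are drawn (Cohen et al., 2009; Clarkson & Woodruff, 2009). Our estimator combines matrix IHT (Jain et al., 2010), the pseudoinverse (Qiu & Dogandžić, 2012), and thresholding at an enlarged rank (Jain et al., 2014).

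**Lower bounds.** Carmon et al. (2020) proved that $\Omega(T)$ gradients are needed in high dimension. For general smooth functions on $\mathbb R^N$, Xia & Yuan (2026) prove an $\Omega(NT)$ bound for function values when $N\gtrsim T\log T$. Peng et al. (2026) prove it for deterministic algorithms with directional derivatives when $T\le N/\log(eN)$. They also separate deterministic from randomized methods under a bound on the curvature trace. Applied to functions of $r$ rows, their theorem gives $\Omega(rnT)$ for a bounded range of $T$. It does not give the term $\delta^2mnT$.

Hidden descending paths go back to Vavasis (1993). They underlie the recent fixed-dimension bounds for gradient queries of Zhou et al. (2026) and Ou et al. (2026). The latter nest paths across scales and extend them after each block of queries. Our construction has this architecture too. The additional ingredient is a gate that makes each step cost many directional derivatives while keeping all gradients approximately low rank.

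## 3 Low-rank gradients

Let $1\le r\le m$ and $0\le\delta<1$. Following Allen et al., call $A$ *$(\delta,r)$-low-rank* if $\|A-\operatorname{Proj}_r(A)\|\le\delta\|A\|$.

**Assumption 3.** $\nabla f(X)$ is $(\delta,r)$-low-rank for every $X$.

Let $\mathcal F$ be the class of functions satisfying Assumptions 1–3. A *query* is a pair $(X,Z)$, and its answer is $(f(X),D_Zf(X))$. Our algorithms ignore $f(X)$, but our lower bounds on the number of queries allow its use.

Let $Q^\star$ be the least $Q$ such that some deterministic algorithm returns an $\varepsilon$-stationary point of every $f\in\mathcal F$ within $Q$ queries. The algorithm may choose points and directions adaptively, and may return a point it has not queried.

The quantity $\delta^2mn$ enters through the following fact.

**Lemma 1.** *If $d\le\delta^2mn$, then any $d$ matrices in $\mathbb R^{m\times n}$ are all orthogonal to some nonzero $(\delta,1)$-low-rank matrix.*

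*Proof.* Let $P$ project orthogonally onto their span. Since $\operatorname{trace}P\le d$, some standard basis matrix $A$ has $\|PA\|^2\le d/(mn)\le\delta^2$. The matrix $G=A-PA$ is nonzero, and $\langle G,A\rangle=\|G\|^2$. Its squared distance to the line $\mathbb RA$ is $\|G\|^2-\|G\|^4=\|PA\|^2\|G\|^2\le\delta^2\|G\|^2$. ∎

## 4 Gradient Recovery

Let $Z_1,\dots,Z_d$ be independent standard Gaussian matrices, and let $P$ project orthogonally onto their span. The measurements $\langle Z_i,G\rangle$ determine $PG$ through the pseudoinverse. Our estimator, `PIHT`, is
$$H^0=0,\qquad H^{j+1}=\operatorname{Proj}_s\!\Big(H^j+\frac{mn}{d}\,(PG-PH^j)\Big).\tag{3}$$

**Theorem 1.** *Let $\eta\in(0,1]$, $s=r+\lceil100r/\eta^2\rceil$, and $C\eta^{-4}r(m+n)\le d\le mn$.*

*(a) With probability at least $1-e^{-c\eta^2d}$, simultaneously for all $G$ and $j$,*
$$\|H^j-G\|\le(1+\eta)\sqrt{\frac{mn}{d}}\;\|G-\operatorname{Proj}_r(G)\|+5^{-j}\|G\|.$$

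*(b) For each fixed $G$, with the same probability, this bound holds without the factor $\sqrt{mn/d}$.*

*(c) For any $d<mn$ fixed directions and any estimator, some nonzero $(\delta,1)$-low-rank $G$ is estimated with error at least $\min\{1,\delta\sqrt{mn/d}\}\,\|G\|$.*

Thus $C_{\rm IHT}$ can be replaced by $(1+\eta)^2mn/d$, and the leading constant is optimal. Part (b) is a guarantee of the known fixed-signal type, which we include for comparison. The proof is in Appendix A.

## 5 Proposed Algorithms

| Setting | Guarantee | Queries | Source |
|---|---|---|---|
| $\delta^2\le cr/m$ | deterministic | $O(rnT)$ | Allen et al. |
| $r\ge2$, any $\delta<1$ | deterministic | $\Theta((r+\delta^2m)nT)$ | Theorem 4(a) |
| $r=1$, $\delta^2<1/2$ | deterministic | $\Theta(\delta^2mn+nT)$ | Theorem 4(b) |
| $r=1$, $\delta^2>1/2$ | deterministic | $\Theta(mnT)$ | Theorem 4(c) |
| fixed $\delta<1$, $\log T\le rn$ | for each $f$, with high probability | $O(rnT)$ | Theorem 2(b) |

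*Table 1: Queries needed to reach $\varepsilon$-stationarity. For $r=1$ the constants are uniform when $\delta^2$ is bounded away from $1/2$. In the last row the constant depends on $\delta$.*

### 5.1 The non-adaptive case

**Algorithm 1** (`PIHT-GD`). Draw $Z_1,\dots,Z_d$. For $k=0,\dots,K-1$:

1. Query $D_{Z_i}f(X_k)$ for $i=1,\dots,d$.
2. Compute $G_k$ by $j$ iterations of (3).
3. Set $X_{k+1}=X_k-G_k/L$.

**Theorem 2.** *Take $\eta,s,d$ as in Theorem 1.*

*(a) Suppose $\chi:=(1+\eta)\delta\sqrt{mn/d}+5^{-j}<1$. With probability at least $1-e^{-c\eta^2d}$, for all $f\in\mathcal F$ and all $K$,*
$$\min_{0\le k<K}\|\nabla f(X_k)\|^2\le\frac{2L\Delta}{(1-\chi^2)K}.\tag{4}$$

*(b) Suppose instead that the directions are redrawn at each step and that $\chi:=(1+\eta)\delta+5^{-j}<1$. Then, for each $f\in\mathcal F$, (4) holds with probability at least $1-Ke^{-c\eta^2d}$.*

*(c) No method that observes only derivatives along $d\le\delta^2mn$ fixed directions finds an $\varepsilon$-stationary point of every $f\in\mathcal F$, however long it runs.*

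### 5.2 The adaptive case

Suppose that, for some known $\kappa\in(0,1]$, every gradient $G$ of $f$ satisfies
$$\sigma_r(G)-\sigma_{r+1}(G)\ge\kappa\|G\|.\tag{5}$$
For $r=1$ and $\delta^2<1/2$ this follows from Assumption 3, with $\kappa=\sqrt{1-\delta^2}-\delta$.

Under (5) the leading singular subspace cannot jump, so it can be tracked. Since $u^\top\nabla f(X)v=D_{uv^\top}f(X)$, multiplying a vector by the gradient or its transpose costs $m$ or $n$ queries.

**Algorithm 2** (`Track-GD`). Estimate $\nabla f(0)$ to relative error $\kappa/4$. Let $V\in\mathbb R^{n\times r}$ hold the top right singular vectors of the estimate. Then repeat the following, where $G$ denotes $\nabla f(X)$:

1. Do $\lceil\kappa^{-1}\log(4/\kappa)\rceil$ times: replace $V$ by $r$ orthonormal columns whose span contains the columns of $G^\top GV$.
2. If $\|GV\|^2\le(1-\delta^2)\varepsilon/2$, return $X$.
3. Set $X\leftarrow X-\frac{\kappa}{8L}GVV^\top$.

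**Theorem 3.** *Algorithm 2 has a deterministic implementation that returns an $\varepsilon$-stationary point of every $f\in\mathcal F$ satisfying (5), using at most*
$$\frac{C}{\kappa^2}\left(\delta^2mn+\frac{\log(4/\kappa)}{1-\delta^2}\;r(m+n)\,T\right)\ \text{ queries.}$$

Theorems 2 and 3 are proved in Appendix B.

### 5.3 Optimality

Our main theorem shows that these two algorithms are optimal among all deterministic methods.

**Theorem 4.** *There is a universal $T_0$ such that the following hold whenever $2\le m\le n$, $n\ge120$ and $T\ge T_0$.*

*(a) If $2\le r\le m$ and $0\le\delta<1$, then*
$$c\,(r+\delta^2m)\,nT\le Q^\star\le C\,(r+\delta^2m)\,nT.$$

*(b) If $r=1$ and $\delta^2<1/2$, then with $\kappa=\sqrt{1-\delta^2}-\delta$,*
$$c\,(\delta^2mn+nT)\le Q^\star\le C\kappa^{-2}\log(4/\kappa)\,(\delta^2mn+nT).$$

*(c) If $r=1$ and $\delta^2>1/2$, then $c\,(2\delta^2-1)\,mnT\le Q^\star\le C\,mnT$.*

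The proof is in Appendix C. No upper bound on $T$ is required.

**Remark 1.** Take $\delta=1/2$ and $m\le T\le e^n$. For $r=1$, a deterministic method needs only $O(nT)$ queries, which is a factor $m$ fewer than reading every gradient. For $r=2$, no deterministic method improves on reading every gradient by more than a constant factor. Fresh random directions still achieve $O(nT)$.

## 6 Discussion and Limitations

The order of the upper bound in Theorem 4(a) can also be obtained from (2) by enlarging $r$. What Theorem 2(a) adds is the sharp threshold. The lower bound shows that, for $r\ge2$, no deterministic algorithm retains the rate $O(rnT)$ once $\delta^2\gg r/m$.

We do not settle the single case $r=1$, $\delta^2=1/2$, or the exact dependence on $\delta$ near it. The constants in our lower bound are very poor. Finally, our deterministic algorithms fix a good Gaussian draw, and we give no explicit construction of one. Algorithm 2 becomes fully explicit if the first gradient is read entrywise, at an additive cost of $mn$.

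## 7 Conclusion

In deterministic GFO, a gradient tail of relative size $\delta$ costs on the order of $\delta^2mn$ queries. With a singular value gap this cost is paid once. Without one it must, in the worst case, be paid at every step.

## Appendix A. Recovery guarantees

Put $\theta=d/(mn)$ and $\mathcal M=P/\theta-\mathrm{Id}$.

**Lemma 2.** *Let $\xi\in(0,1)$, let $E$ be a fixed matrix, and suppose $C\xi^{-2}s'(m+n)\le d\le mn$. With probability at least $1-e^{-c\xi^2d}$,*
$$|\langle B,\mathcal MB'\rangle|\le\xi\|B\|\|B'\|$$
*whenever $\operatorname{rank}B\le s'$ and either $\operatorname{rank}B'\le s'$ or $B'=E$.*

*Proof.* The range of $P$ is a uniformly random $d$-dimensional subspace. So for fixed $B$ and $u\in(0,1)$, we have $|\langle B,\mathcal MB\rangle|\le u\|B\|^2$ except with probability $2e^{-du^2/12}$ (Dasgupta & Gupta, 2003, Lemma 2.2). By polarization, a fixed pair of unit matrices has $|\langle B,\mathcal MB'\rangle|\le\xi/2$ except with probability $4e^{-d\xi^2/48}$.

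The unit matrices of rank at most $s'$ contain a $\frac16$-net of size at most $54^{(m+n+1)s'}$ (Candès & Plan, 2011, Lemma 3.1). Take a union bound over pairs from this net, with $E/\|E\|$ adjoined if $E\ne0$.

A difference of two matrices of rank at most $s'$ is a sum of two orthogonal matrices of rank at most $s'$. Hence the supremum $\Sigma$ over unit low-rank pairs satisfies $\Sigma\le\xi/2+\frac{2\sqrt2}6\Sigma$, which gives $\Sigma\le\xi$. The case $B'=E$ is the same, with one approximation term instead of two. ∎

**Proof of Theorem 1(a) and (b).** Apply Lemma 2 with $\xi=\eta/10$ and $s'=s+r$. Write $G=A+E$ with $A=\operatorname{Proj}_r(G)$. Put $e=\|E\|$ and $x_j=\|H^j-G\|$. Let $\bar e=e/\sqrt\theta$ in part (a) and $\bar e=e$ in part (b).

We have $H^{j+1}=\operatorname{Proj}_s(Y)$, where $Y=G+\mathcal M(G-H^j)$. Let $\Pi$ be left multiplication by the orthogonal projector onto the sum of the column spaces of $H^{j+1}$ and $A$. Every matrix in the range of $\Pi$ has rank at most $s'$, and
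$$\Pi Y-G=\Pi\mathcal M(A-H^j)+\big[\Pi\mathcal ME-(\mathrm{Id}-\Pi)E\big].$$
The first term has norm at most $\xi(x_j+e)$. The two terms in the bracket are orthogonal to each other.

For (a), use the identity $\mathcal M^2=(\theta^{-1}-1)\mathrm{Id}+(\theta^{-1}-2)\mathcal M$. It gives $\|\mathcal MB\|^2\le((1+\xi)/\theta-1)\|B\|^2$ for $B$ in the range of $\Pi$. Taking adjoints gives $\|\Pi\mathcal ME\|^2\le((1+\xi)/\theta-1)e^2$, for every $E$. For (b), the case $B'=E$ of Lemma 2 gives $\|\Pi\mathcal ME\|\le\xi e$. In both cases the bracket has norm at most $(1+\xi)\bar e$, so
$$z:=\|\Pi Y-G\|\le\xi x_j+(1+2\xi)\bar e.$$

Next, $\Pi Y-H^{j+1}=\Pi(Y-H^{j+1})$ has rank at most $r$ and spectral norm at most $\sigma_{s+1}(Y)$. Its row and column spaces are orthogonal to those of $H^{j+1}$. Its largest singular value is therefore $\sigma_{s+1}(\Pi Y)$. By Weyl's inequality,
$$\|\Pi Y-H^{j+1}\|\le\sqrt r\,\sigma_{s+1-r}(\Pi Y-A)\le\sqrt{\tfrac r{s+1-r}}\,\|\Pi Y-A\|\le\xi(z+e).$$
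Thus $x_{j+1}\le z+\xi(z+e)\le2\xi x_j+(1+5\xi)\bar e$. The claims follow because $2\xi\le1/5$ and $(1+5\xi)/(1-2\xi)\le1+\eta$. ∎

**Proof of Theorem 1(c).** As in Lemma 1, choose a unit rank-one $A$ with $\|PA\|=\sin\phi\le\sqrt\theta$, where $0\le\phi<\pi/2$. Let $\psi=\arcsin\delta$.

If $\phi\le\psi$, the matrices $\pm(A-PA)$ are $(\delta,1)$-low-rank and have the same measurements. One of them is estimated with relative error at least $1$.

Otherwise write $A=\sin\phi\,U+\cos\phi\,U'$, with unit $U\in\operatorname{range}P$ and unit $U'\in\ker P$. The matrices $G_\pm=U+\cot(\phi\pm\psi)U'$ make angle $\psi$ with $A$, so they are $(\delta,1)$-low-rank. They have the same measurements, so one of them has relative error at least
$$\frac{\|G_+-G_-\|}{\|G_+\|+\|G_-\|}=\frac{\sin2\psi}{\sin(\phi+\psi)+\sin(\phi-\psi)}=\frac{\sin\psi}{\sin\phi}\ge\frac\delta{\sqrt\theta}.\qquad∎$$

## Appendix B. Convergence of the algorithms

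**Proof of Theorem 2.** Theorem 1 gives $\|G_k-\nabla f(X_k)\|\le\chi\|\nabla f(X_k)\|$ for all $k<K$. In part (b) we obtain this by conditioning on $X_k$ and taking a union bound. As in Allen et al., smoothness then gives
$$f(X_{k+1})-f(X_k)\le\frac{\|G_k-\nabla f(X_k)\|^2-\|\nabla f(X_k)\|^2}{2L}\le-\frac{1-\chi^2}{2L}\|\nabla f(X_k)\|^2.\tag{6}$$
Summing over $k$ proves (4).

For (c), take a unit $G$ from Lemma 1 and set
$$f_\pm(X)=\tfrac L2\big(\langle G,X\rangle\pm\sqrt{2\Delta/L}\big)^2.\tag{7}$$
Both functions lie in $\mathcal F$, and all observed derivatives vanish. At every point their gradients are at distance $2\sqrt{2L\Delta}>2\sqrt\varepsilon$. So they share no $\varepsilon$-stationary point. ∎

**Proof of Theorem 3.** For the initial estimate, fix a good draw in Theorem 1(a) with $\eta=1$, $5^{-j}\le\kappa/8$ and $d=\lceil Cr(m+n)+256\delta^2mn/\kappa^2\rceil$. If this $d$ exceeds $mn$, read the gradient entrywise instead.

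Write $\sigma_i=\sigma_i(G)$. We claim that at the start of every iteration,
$$\|Gv\|\ge\tfrac12(\sigma_r+\sigma_{r+1})\quad\text{for all unit }v\in\operatorname{span}V.\tag{8}$$
Initially Weyl's inequality gives $\|Gv\|\ge\sigma_r-\kappa\|G\|/2$, which implies (8) by (5).

Assume (8). If $G=0$ the algorithm stops correctly, so let $G\ne0$. Split a unit $v\in\operatorname{span}V$ as $v_1+v_2$, where $v_1$ is its projection onto the top $r$ right singular vectors. Since $\|Gv\|\le\|G\|\|v_1\|+\sigma_{r+1}$, we get $\|v_1\|\ge\kappa/2$.

Each multiplication by $G^\top G$ multiplies $\|v_2\|/\|v_1\|$ by at most $(\sigma_{r+1}/\sigma_r)^2\le e^{-2\kappa}$. After step 1, every unit $v\in\operatorname{span}V$ therefore has $\|v_2\|\le(2/\kappa)(\kappa/4)^2=\kappa/8$, and so $\|v_1\|\ge1-\kappa/8$. With $\gamma=\kappa\|G\|/8$, it follows that
$$\|Gv\|\ge\sigma_r-\gamma,\qquad\|GV\|^2\ge(7/8)^2\|\operatorname{Proj}_r(G)\|^2\ge\tfrac12(1-\delta^2)\|G\|^2.$$
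The second inequality shows that any returned point is $\varepsilon$-stationary.

Step 3 changes the gradient by at most $\gamma$. For the new gradient, the left side of (8) is thus at least $\sigma_r-2\gamma$. The right side is at most $\frac12(\sigma_r+\sigma_{r+1})+\gamma\le\sigma_r-3\gamma$. So (8) persists.

Finally, each execution of step 3 lowers $f$ by at least $\kappa\|GV\|^2/(16L)>\kappa(1-\delta^2)\varepsilon/(32L)$. There are therefore at most $1+32T/(\kappa(1-\delta^2))$ iterations. Each costs at most $C\kappa^{-1}\log(4/\kappa)\,r(m+n)$ queries. ∎

## Appendix C. The lower bound

The notation of this appendix is local. We use variables $(t,y,x)\in\mathbb R\times\mathbb R^\nu\times\mathcal E$, where $\mathcal E$ is a Euclidean space, and we call $t$ *time*.

For an integer $q\ge1$, a set $\mathcal D$ of unit vectors in $\mathcal E$ is *$q$-evasive* if any $2q$ vectors of $\mathcal E$ are all orthogonal to some member of $\mathcal D$. Write $\mathbb R\mathcal D$ for the scalar multiples of its members. A *strategy* is a deterministic rule that produces an infinite sequence of queries, each from the preceding answers.

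**Proposition 1.** *There are universal constants $\Lambda',\tau_0,c>0$ with the following property. Let $\mathcal D$ be $q$-evasive, $\nu\ge41+\log_2q$ and $\tau\ge\tau_0$. For every strategy there is a $\Lambda'$-smooth function $F(t,y,x)$ such that:*

1. *$F(0)-\inf F\le2\tau$;*
2. *$\nabla_xF\in\mathbb R\mathcal D$ everywhere;*
3. *$\|\nabla F\|\ge1/20$ at the first $\lceil cq\tau\rceil$ query points.*

The function will decrease with $t$ inside a well in $y$-space, and increase with $t$ outside it. The well relocates $\Omega(\tau)$ times. Each small relocation is hidden by a gate: on a hyperplane $\langle G,x\rangle=0$ with $G\in\mathcal D$, the well merely fades out and reappears elsewhere. Smoothness forces deep wells to be wide, so we nest shallow wells inside deep ones.

### C.1 Intermediate lemmas

Let $S(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $S'=\pi\sqrt{S(1-S)}\le\pi/2$, and $S'$ is Lipschitz. The *well* with center $p$ and radius $\varrho$ is
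$$w_{p,\varrho}(y)=S(\|y-p\|/\varrho-1).$$
It vanishes on the closed ball $B(p,\varrho)$ and equals $1$ outside $B(p,2\varrho)$.

**Scales.** Let $\rho_0$ be a large universal constant, and let $\rho_{\ell+1}=\rho_\ell^{6/5}$. At level $\ell$ we write
$$\rho=\rho_\ell,\qquad M=\rho^{11/10},\qquad R=\rho^{6/5},\qquad D=D_\ell=\rho^{3/2}.$$
The same quantities at level $\ell-1$ are
$$\rho_-=\rho^{5/6},\qquad M_-=\rho^{11/12},\qquad R_-=\rho,\qquad D_-=\rho^{5/4}.$$
All comparisons between these powers below hold once $\rho_0$ is large enough.

Put $b_\ell=\lfloor(D-2R)/(D_-+R)\rfloor$, $J_0=1$ and $J_\ell=b_\ell J_{\ell-1}$. Then $1-4\rho_\ell^{-1/20}\le b_\ell D_{\ell-1}/D_\ell\le1$. Taking $\rho_0$ so large that $\sum_\ell4\rho_\ell^{-1/20}\le1/2$, we obtain
$$b_\ell D_{\ell-1}\ge D_\ell/2,\qquad D_\ell/(2D_0)\le J_\ell\le D_\ell.\tag{9}$$

**Pieces.** A *piece* of length $l$ is a $C^1$ function $W$ on $[0,l]\times\mathbb R^\nu\times\mathcal E$. We use the following terms.

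- $W$ is in *state* $(p,\varrho,h)$ at time $t_0$ if its value and gradient on $\{t=t_0\}$ are those of $(h+2(t-t_0))\,w_{p,\varrho}(y)$. We call $h$ the height.
- A piece starting at height $h$ is *flat at $y$* if its value and gradient at $(t,y,x)$ are those of $h+2t$, for all $t$ and $x$.
- $W$ is *admissible* if it is $\Lambda$-smooth and satisfies, everywhere, $W\ge-\Lambda$, $\nabla_xW\in\mathbb R\mathcal D$ and $\|\nabla(W-t)\|\ge1/20$.

The universal constant $\Lambda\ge2$ is chosen after $\rho_0$. Concatenating admissible pieces whose values and gradients match at the junction gives an admissible piece.

**Lemma 3 (moves).** *On $[0,l]$ let $a(t)=h+2t$ and*
$$(p(t),\varrho(t))=(p_0,\varrho_0)+S(t/l)\,(p_1-p_0,\ \varrho_1-\varrho_0).$$
*Suppose $1\le\varrho(t)\le a(t)\le\varrho(t)^2$. Suppose also that either $l\ge\max\{\|p_1-p_0\|,\varrho_0,\varrho_1\}$, or $p$ and $\varrho$ are constant (a* pause*).*

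*Then $W=a(t)\,w_{p(t),\varrho(t)}(y)$ is $C$-smooth and $\|\nabla(W-t)\|\ge1/10$. If $p\equiv0$, the gradient bound persists after adding any $C^1$ nondecreasing function of $\|y\|$.*

*Proof.* Write $w=w_{p(t),\varrho(t)}(y)$. The first derivatives of $p$ and $\varrho$ are at most $\pi/2$ in norm, and their second derivatives are $O(1/\varrho)$. On $\|y-p\|\le2\varrho$, the map $(t,y)\mapsto(y-p)/\varrho$ thus has first derivatives $O(1/\varrho)$ and second derivatives $O(1/\varrho^2)$. So $\nabla W$ has local Lipschitz constant $O(a/\varrho^2+1/\varrho)=O(1)$.

Let $g=\|\nabla_yW\|=(a/\varrho)\pi\sqrt{w(1-w)}$. From $\partial_tw=-\langle\nabla_yw,\ \dot p+\dot\varrho\,(y-p)/\varrho\rangle$ we get
$$|\partial_t(W-t)-(2w-1)|\le5g.$$
If $g<1/10$, then $(2w-1)^2\ge1-4g^2/\pi^2\ge0.99^2$, and so $|\partial_t(W-t)|\ge0.49$.

When $p\equiv0$, adding a nondecreasing radial function leaves $\partial_tW$ unchanged and cannot decrease $\|\nabla_yW\|$. ∎

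The next piece passes the depth of an outer well to an inner one.

**Lemma 4 (transfers).** *At any level, let $\|p\|\le R/4$, $a_0\ge D$, $H\ge0$ and $a_0+2R+H\le\rho^2$. Then the piece of length $R$ given by*
$$W=\big(a_0+2t+HS(t/R)\big)\,w_{p,\rho}+H\big(1-S(t/R)\big)\,w_{0,R}$$
*is $C$-smooth and satisfies $\|\nabla(W-t)\|\ge1/2$.*

*Proof.* Both coefficients are at most $\rho^2$, with first derivatives $O(\rho)$ and second derivatives $O(1)$. This gives smoothness.

Let $\mu=HS'(t/R)/R\in[0,2\rho]$ and $w=w_{p,\rho}(y)$. If $w=1$, then $\partial_t(W-t)=1+\mu(1-w_{0,R})\ge1$.

Otherwise $w_{0,R}$ vanishes near $y$, and $\partial_t(W-t)=(2+\mu)w-1$. If this is less than $1/2$ in absolute value, then $\frac1{2(2+\mu)}\le w\le\frac34$. In that case $\|\nabla_yW\|\ge(D/\rho)\,\pi/\sqrt{8(2+\mu)}\ge\pi/\sqrt{32}\ge1/2$. ∎

### C.2 Gates and recursion

When a strategy is run on a piece, queries whose time lies outside the piece receive an empty answer. At level $\ell$, the piece *hides $p$ for $Q$ queries* if each of the first $Q$ query points, whatever its time, has $\|y-p\|>M$.

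We prove two statements by induction.

**Trap($\ell$), for $\ell\ge0$.** *For every $h\in[R,\rho^2-2D]$ and every strategy, there are $p\in B(0,R/4)$ and an admissible piece of length $D$ from $(0,R,h)$ to $(p,\rho,h+2D)$. The piece is flat outside $B(0,4R)$ and hides $p$ for $qJ_\ell$ queries.*

**Chain($\ell$), for $\ell\ge1$.** *For every $1\le j\le b_\ell$ and every strategy, there are $p\in B(0,R/4)$ and an admissible piece of length $l=j(D_-+R)$ from $(0,\rho,3R)$ to $(p,\rho,3R+2l)$. The piece is flat outside $B(0,R/2)$ and hides $p$ for $qjJ_{\ell-1}$ queries.*

We will add a *shell* $Hw_{0,R}(y)$, with $0\le H\le\rho^2$, to two kinds of pieces. The shell is $C$-smooth.

- The first kind is the *contraction*, the move of length $R$ from $(0,R,R)$ to $(0,\rho,3R)$. Here the sum is $2C$-smooth, and Lemma 3 gives the gradient bound.
- The second kind is a piece that is flat outside $B(0,R/2)$. Near each point, the sum is either the original piece or $2t+Hw_{0,R}$ plus a constant. The gradient bound is therefore preserved. The smoothness constant is at most the larger of the two constants, so it does not grow with the level.

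**Lemma 5 (the gate).** *Trap(0) holds.*

*Proof.* **The piece without the gate.** For $p\in B(0,R/4)$, define $V(t,y)$ as follows. Starting from $(0,R,h)$, pause until time $D/4$. Then put $H=h+D/2-R$ and add the shell $Hw_{0,R}$ to three consecutive pieces:

1. the contraction;
2. the move of length $R$ from $(0,\rho,3R)$ to $(p,\rho,5R)$, which occupies the time interval $I=[D/4+R,\ D/4+2R]$;
3. a pause until time $D-R$.

Finish with the transfer having $a_0=3D/2-R$. By Lemmas 3 and 4, $\|\nabla(V-t)\|\ge1/10$. Moreover $V$ has the required end states and is flat outside $B(0,2R)$.

**The gate.** For $t\in I$, let $\lambda=S((t-\min I)/R)$ and let $a(t)\le5R$ be the height of the move in item 2. Define
$$E(t,y)=a(t)\big[(1-\lambda)w_{0,\rho}+\lambda w_{p,\rho}-w_{\lambda p,\rho}\big]$$
on $I$, and $E=0$ at other times. The value and gradient of $E$ vanish at both ends of $I$, and also for $\|y\|\ge R/2$. We have $|E|\le5R$. The sum $V+E$ depends on $p$ only through $w_{p,\rho}(y)$.

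For $G\in\mathcal D$, put $\beta=\langle G,x\rangle$ and $\zeta(t)=S(4t/D)\,S(4-4t/D)$. Set
$$W=V+\big(1-S(|\beta|)\big)E+20R\,\zeta(t)\,\big(1-w_{0,2R}(y)\big)\sin\beta.\tag{10}$$
This piece has the same end states as $V$, is flat outside $B(0,4R)$, and has $\nabla_xW\in\mathbb RG$. All scales at level $0$ are universal constants. Hence $W$ is $\Lambda$-smooth and at least $-\Lambda$, for a universal $\Lambda$.

The last term of (10) has time derivative at most $40\pi R/D\le1/20$ in absolute value. We check the gradient bound in three cases.

- If $\|y\|>2R$, then $\partial_t(W-t)\ge19/20$.
- If $\|y\|\le2R$, $t\in I$ and $|\beta|\le1$, then $\zeta=1$ and $\partial_\beta W\ge20R\cos1-5\pi R/2\ge1$.
- Otherwise the middle term of (10) has zero gradient, and the last term has zero $y$-gradient. So $\|\nabla(W-t)\|\ge1/10-1/20$.

Thus $W$ is admissible for every choice of $p$ and $G$.

**Choosing $p$ and $G$.** Answer the first $q$ queries using $V+E$ with $w_{p,\rho}$ replaced by $1$. These answers depend on neither $p$ nor $G$.

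Since $q(4M/R)^\nu\le q2^{-\nu}<1$, a volume comparison gives $p\in B(0,R/4)$ at distance more than $M$ from every queried $y$. Choose $G\in\mathcal D$ orthogonal to the $x$-components of the $q$ points and the $q$ directions. Each query then lies in the hyperplane $\beta=0$ and points along it. There $W=V+E$, and $w_{p,\rho}=1$ near each queried $y$. So all $q$ answers are correct for $W$. ∎

**Lemma 6.** *Trap($\ell-1$) implies Chain($\ell$).*

*Proof.* Put $p_0=0$. The chain consists of $j$ rounds. Round $i$ begins with a trap of level $\ell-1$, translated to have center $p_{i-1}$. This trap ends with radius $\rho_-$ at a center $z$ with $\|z-p_{i-1}\|\le\rho/4$. The round ends with a move of length $R$ to radius $\rho$ and a center $p_i\in B(0,R/4)$.

All heights lie in $[3R,2D]\subset[\rho,\rho_-^2]$. So Trap($\ell-1$) and Lemma 3 apply, and every round is admissible and flat outside $B(0,R/2)$.

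It remains to choose the rounds. Let $\mathcal O_i$ be the oracle that answers by the first $i$ rounds on their time interval, and by $3R+2t$ on the rest of $[0,l]$. We maintain the following invariant, which is empty for $i=0$ and proves the lemma for $i=j$:

> Under $\mathcal O_i$, the first $iqJ_{\ell-1}$ query points satisfy $\|y-p_i\|>M$.

**Choosing the trap.** Assume the invariant for $i-1$. Any trap in round $i$ is flat outside $B(p_{i-1},4\rho)\subset B(p_{i-1},M)$. Inserting it therefore leaves the first $(i-1)qJ_{\ell-1}$ answers unchanged.

Continue the given strategy from that point, with $\mathcal O_{i-1}$ supplying the answers outside the trap's time interval. This defines a strategy for the trap, and we apply Trap($\ell-1$) to it.

Let $Y$ be the set of $y$-components of the first $iqJ_{\ell-1}$ query points. Every $y\in Y$ has $\|y-z\|>M_-$. For the new queries this is the trap's guarantee. For the old ones it follows from $M\ge\rho/4+M_-$. Also $|Y|\le qD$ by (9).

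**Choosing the move.** We claim that some $p\in B(0,R/4)$ satisfies
$$\|y-z-\lambda(p-z)\|>2\rho_-+\lambda M\qquad\text{for all }y\in Y,\ \lambda\in[0,1].\tag{11}$$
Suppose (11) fails for a given $p$, $y$ and $\lambda$. Then
$$\lambda R\ge\lambda(\|p-z\|+M)\ge M_--2\rho_-\ge M_-/2.$$
Dividing the failed inequality by $\lambda$ shows that the distance from $p$ to the line through $z$ and $y$ is at most
$$4R\rho_-/M_-+M\le\omega R/4,\qquad\text{where }\omega=20\rho^{-1/12}.$$

The points of $B(0,R/4)$ this close to a given line are covered by at most $2/\omega$ balls of radius $2\omega\cdot R/4$. They therefore fill a fraction of $B(0,R/4)$ that is at most
$$4(2\omega)^{\nu-1}\le4\rho^{-(\nu-1)/20}\le4\rho^{-2}/q.$$
Summing over $Y$ gives at most $4\rho^{-1/2}<1$, which proves the claim.

Take $p_i=p$. When the moving well has center $z+\lambda(p-z)$, twice its radius is at most $2\rho_-+\lambda M$. By (11), the move is flat at every $y\in Y$, so inserting it changes no answer given so far. The case $\lambda=1$ of (11) restores the invariant. ∎

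**Lemma 7.** *Chain($\ell$) implies Trap($\ell$).*

*Proof.* Concatenate the contraction, a chain with $j=b_\ell$, and a pause until time $D-R$. Add the shell with $H=h-R$ to all three. Finish with the transfer having $a_0=2D-R$. The result is admissible, has the required end states, and is flat outside $B(0,2R)$.

To choose the chain, we convert the given strategy into a strategy for the chain. At times before the chain, the function is already known. During the chain, we add the known shell to the chain's answers. After the chain, we answer by the formulas above with $w_{p,\rho}$ replaced by $1$. None of these rules requires knowing $p$.

Chain($\ell$) now gives a chain for which the first $qb_\ell J_{\ell-1}=qJ_\ell$ query points have $\|y-p\|>M>2\rho$. Near those points $w_{p,\rho}=1$, so all the answers were correct. ∎

### C.3 Main results

**Proof of Proposition 1.** Let $\tau_0=\max\{3D_0,\Lambda\}$. Choose $\ell\ge1$ with $3D_{\ell-1}\le\tau<3D_\ell$, and put $j=\min\{b_\ell,\lfloor\tau/(3D_-)\rfloor\}$. By (9), $jD_-\ge\tau/6$, and hence $jJ_{\ell-1}\ge\tau/(12D_0)$.

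Let $W$ be the contraction followed by a chain of $j$ rounds ending at center $p$. Its length is $l=R+j(D_-+R)\le\min\{\tau,D\}$. Extend it to all times by
$$W=\begin{cases}(R-2+2e^t)\,w_{0,R},&t\le0,\\[2pt] R+2t-(R+2l+2-2e^{l-t})(1-w_{p,\rho}),&t\ge l.\end{cases}$$
Values and gradients match at $t=0$ and $t=l$. Both extensions are $C$-smooth, since the coefficients of the wells are at most $\rho^2$ and have bounded derivatives. Define
$$F=W-t+\max\{\|y\|-R,0\}^2.$$
Then $F$ is $\Lambda'$-smooth with $\Lambda'=\Lambda+2$, and $\nabla_xF\in\mathbb R\mathcal D$. Also $F(0)=0$ and $F\ge-l-\Lambda\ge-2\tau$.

We now locate the points where the gradient can be small.

- Let $t\le0$. If $\|y\|\ge R+1$, then $\|\nabla_yF\|\ge2$. Otherwise $w_{0,R}\le1/4$ and $\partial_tF\le-1/2$.
- During the contraction, Lemma 3 gives $\|\nabla F\|\ge1/10$.
- During the chain, the added term and its gradient vanish on $B(0,R)$, and $\partial_tF=1$ elsewhere.
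- For $t\ge l$ and $\|y-p\|>2\rho$, we have $\partial_tF=1$.

So $\|\nabla F\|\ge1/20$ whenever $\|y-p\|>2\rho$.

After the chain, $F$ depends on $p$ only through $w_{p,\rho}$. We may therefore choose the chain exactly as in Lemma 7. The first $qjJ_{\ell-1}\ge q\tau/(12D_0)$ query points then have $\|y-p\|>M>2\rho$. ∎

**Proof of Theorem 4.** *Upper bounds.* Part (b) follows from Theorem 3.

For (a) and (c), fix a good draw in Theorem 1(a) with $\eta=j=1$ and $d=\lceil Cr(m+n)+45\delta^2mn\rceil$. If $d>mn$, read gradients entrywise instead. The relative error is at most $2/\sqrt{45}+1/5<1/2$.

Run Algorithm 1 until $\|G_k\|\le\sqrt\varepsilon/2$, at which time $X_k$ is $\varepsilon$-stationary. Before that, $\|\nabla f(X_k)\|\ge\sqrt\varepsilon/3$, so by (6) each step lowers $f$ by at least $\varepsilon/(24L)$. At most $24T+1$ gradients are estimated.

*Lower bounds.* Let $\nu=\lfloor n/2\rfloor-1$. Since $n\ge120$, we have $\nu\ge41+\log_2q$ for all $q\le mn$. Identify $(t,y)$ with the first $\nu+1$ entries of the first row of $X$. The space $\mathcal E$ will consist of other entries, and any remaining entries are ignored.

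An algorithm becomes a strategy if it queries its output forever. After rescaling its queries and answers, apply Proposition 1 with $\tau=T/(882\Lambda')$, and set
$$f(X)=\frac{441\,\varepsilon\Lambda'}{L}\;F\!\left(\frac{L\,X}{21\sqrt\varepsilon\,\Lambda'}\right).$$
This $f$ satisfies Assumptions 1 and 2. At the first $\lceil cq\tau\rceil$ query points, $\|\nabla f\|\ge\frac{21}{20}\sqrt\varepsilon$.

Every gradient of $f$ has the form $A+\beta G$, where $A$ is supported on the first row, $\beta\in\mathbb R$ and $G\in\mathcal D$. Hence $Q^\star\ge cqT$ whenever $\mathcal D$ is $q$-evasive and all such matrices are $(\delta,r)$-low-rank. It remains to choose $\mathcal D$.

**(a)** Let $\mathcal E$ be the last $m-1$ rows, and let $\mathcal D$ be its unit $(\delta,r-1)$-low-rank matrices. Then $A+\beta G$ is within $\delta|\beta|\le\delta\|A+\beta G\|$ of rank $r$.

The set $\mathcal D$ is $q$-evasive if $2q<(r-1)n$, because it contains all unit matrices supported on $r-1$ fixed rows. By Lemma 1 it is also $q$-evasive if $2q\le\delta^2(m-1)n$. So we may take $q\ge c(r+\delta^2m)n$.

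**(b)** Let $\mathcal E$ be the rest of the first row, and let $\mathcal D$ be its unit sphere. All gradients then have rank at most one, and $q=\lfloor n/5\rfloor$ is allowed. This gives $Q^\star\ge cnT$ for every $\delta$.

Next, suppose $2Q^\star+1\le\delta^2mn$, and answer every query by $(\Delta,0)$. Lemma 1 gives a unit $(\delta,1)$-low-rank $G$ orthogonal to all query points, all directions and the output. The function $f_+$ in (7) produces exactly these answers. At the output it has $\|\nabla f_+\|^2=2L\Delta>\varepsilon$, a contradiction. So $2Q^\star+1>\delta^2mn$, and the two bounds together prove (b).

**(c)** Let $\mathcal E$ be the last $m-1$ rows. Let $\mathcal D$ be its unit $(\delta',1)$-low-rank matrices, where $\delta'^2=2-\delta^{-2}\in[2\delta^2-1,1)$.

The two terms of $B=A+\beta G$ occupy disjoint rows. Hence $\sigma_1(B)^2\ge\max\{\|A\|^2,(1-\delta'^2)\beta^2\}$, and
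$$\|B\|^2\le\Big(1+\frac1{1-\delta'^2}\Big)\sigma_1(B)^2=\frac{\sigma_1(B)^2}{1-\delta^2}.$$
So $B$ is $(\delta,1)$-low-rank. Lemma 1 allows $q=\lfloor\delta'^2(m-1)n/2\rfloor$, which proves the claim if $q\ge1$. If $q=0$, the claim follows from $Q^\star\ge cnT$. ∎
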